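\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Practical Cluster Synthesis on Unknown Bounded-Degree Graphs: Every Target Is Solvable Exactly for Nowhere-Affine Passive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diffusively-coupled networks of output-strictly passive agents that are globally asymptotically stable under constant inputs and share a known, strictly increasing steady-state map. We seek one edge controller and one constant input that drive the agents to a clustered steady-state, with exactly prescribed proportions and with values within a given tolerance. The design must work from every initial state, on every connected oriented graph with $n\ge3$ nodes that obeys a given degree bound and whose size permits the proportions. We prove that such designs exist for all targets, tolerances and degree bounds if and only if the steady-state map is affine on no interval. Our controller is randomized and is not equilibrium-independent passive, and both features are unavoidable. Its number of modes is finite and independent of $n$. With a common clock, it comes to rest in $O(n^2\log n)$ expected sampling rounds, once the rounds are long enough for the agents to settle.
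\end{abstract}

\section{Introduction}
Passivity allows one to certify a multi-agent system by examining its components one at a time \cite{Arcak2007}. Its equilibrium-independent versions \cite{Hines2011,Burger2014} also predict the limit of the network from the steady-state relations of the components. For consensus, the resulting designs need no knowledge of the network, as one controller placed on all edges works for every connected graph.

Designs for clustering depend much more heavily on the network. They tailor a controller to each edge \cite{Sharf2017}, or modify the interconnections \cite{Gambuzza2021}. Sharf and Zelazo \cite{Sharf2019} posed the \emph{cluster synthesis} problem, in which identical controllers must drive homogeneous agents to clusters of given sizes at given values. They solved an instance by choosing an oriented graph with suitable symmetries, and showed that passive controllers which ignore orientation lead to consensus. They later constructed graphs for arbitrary cluster sizes, together with sparsity and fault-tolerance bounds \cite{Sharf2022a,Sharf2022b}. In all of these solutions, the cluster sizes are encoded in the wiring. Outside this framework, coupling functions have been designed to make cluster states of all-to-all oscillator networks locally stable \cite{Orosz2009}. Finite-state agents on an arbitrary graph can also split into two equal groups, if they start from designated states and can read each other's memory \cite{Yasumi2020}.

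We ask whether cluster synthesis can be made independent of the graph, as consensus is. The designer chooses neither the graph nor its orientation, and each controller measures only a scalar relative output. The agents are output-strictly passive, are globally asymptotically stable under constant inputs, and share a known, strictly increasing steady-state map $k$. Cluster sizes must be exact, while values must be met within a tolerance $\eps$, as in practical formation control \cite{Sharf2019b}. The results are as follows:
\begin{itemize}
\item Suppose that $k$ is affine on no interval. For every target, tolerance and degree bound, we construct one finite-mode controller that almost surely reaches a correct steady-state from every initial state. It works on every connected graph with $n\ge 3$ nodes that obeys the degree bound and has a compatible size.
\item If $k$ is affine on some interval, this is impossible for some targets. If $k$ is affine on $\R$, it is impossible for every target with two or more clusters, already for degree four and small $\eps$. The obstruction is superposition.
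\item With a common clock and sufficiently long sampling rounds, our controller comes to rest in $O(n^2\log n)$ expected rounds. It tolerates a mismatch between the agents' steady-state maps that is independent of $n$. If bounded inputs yield bounded states, the clock can be removed, at the cost of the time bound.
\item For small $\eps$, every solution is randomized and fails to be maximally equilibrium-independent passive (MEIP). The tolerance cannot be removed in general, and neither can the degree bound if the controller has finitely many steady-states.
\end{itemize}
These are solvability results, and the constants in the construction are very large.

Signalling through the plant is a classical idea in decentralized control \cite{Kobayashi1978}, and convergence to rest from every state is known in distributed computing as silent self-stabilization \cite{Dolev1999}. The difficulty here is to have both. Signalling must eventually stop, so every incorrect steady-state has to be recognizable from constant relative outputs alone.

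Section \ref{sec.Background} describes the agents and the network. Section \ref{sec.Main} contains the main results, and Section \ref{sec.Cases} applies them to the example of \cite{Sharf2019} and to a nonlinear perturbation of it.

\paragraph*{Notations}
Graphs $\G=(\V,\EE)$ are finite, simple and oriented, and $n=|\V|$. Degrees, distances and connectivity ignore the orientation. The incidence matrix $\E\in\R^{|\V|\times|\EE|}$ has $\E_{ie}=1$ if $i$ is the head of $e$, $\E_{ie}=-1$ if $i$ is its tail, and zeros elsewhere. The set of edges sharing a node with $e$, including $e$ itself, is $\NN(e)$. Intervals have positive length. Constants in $O(\cdot)$ depend on neither the graph nor the initial state.

\section{Background: Passive Agents and Diffusive Coupling}\label{sec.Background}
This section recalls the framework of \cite{Burger2014,Sharf2019} and derives the property of the agents' transients that we need.

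\subsection{Weakly Equivalent Passive Agents}
The agents are SISO systems
\[
\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),
\]
with $f_i$ locally Lipschitz and $h_i$ continuous. As in \cite{Sharf2019}, they are \emph{weakly equivalent}: their steady-state relations agree, but their dynamics may differ. We fix a continuous, strictly increasing map $k:\R\to\R$ for which agents of the following kind exist.

\begin{assump}\label{assump.1}
For each constant input $\bar u$, every agent has a globally asymptotically stable equilibrium with output $\bar y=k(\bar u)$. Moreover, there are a storage function $S\ge0$ and a number $\rho>0$, depending on the agent and on $\bar u$, such that
\begin{equation}\label{eq.passive}
\dot S\le-\rho(y-\bar y)^2+(u-\bar u)(y-\bar y).
\end{equation}
\end{assump}

Such agents are output-strictly MEIP. Given sampling times $0=t_0<t_1<\cdots$, we call $[t_s,t_{s+1})$ the $s$-th \emph{round}.

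\begin{prop}\label{prop.Settle}
Let $U\subset\R$ be finite and let $\delta>0$. Consider an agent satisfying Assumption \ref{assump.1}, whose input is a constant from $U$ in each round. Say that it \emph{settles} in a round if the average of $y$ over that round is within $\delta$ of $k(u)$.
\begin{enumerate}
\item[i)] If $t_{s+1}/t_s\to\infty$, then for each initial state there is $s_0$, independent of the input, such that the agent settles in all rounds $s\ge s_0$.
\item[ii)] For each bounded set of initial states there is $T_0$ such that, if $t_s=sT$ with $T\ge T_0$, the agent settles in all rounds.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\bar u$ be the input in round $s$. Integrate \eqref{eq.passive} over $[0,t_{s+1}]$, and use $ab-\rho b^2\le a^2/(4\rho)$ on $[0,t_s]$. This gives
\[
\rho\int_{t_s}^{t_{s+1}}(y-\bar y)^2dt\le S(x(0))+\frac{(\mathrm{diam}\,U)^2}{4\rho}\,t_s.
\]
Only finitely many $\bar u$ occur. Dividing by $t_{s+1}-t_s$ and using the Cauchy--Schwarz inequality proves i).

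For ii), take a compact set $X$ containing the initial states and a neighborhood of the equilibrium of each $\bar u\in U$. Attraction to these equilibria is uniform on $X$. Hence, for all large $T$, a round that starts in $X$ ends in $X$ and has the required average.
\end{proof}

\subsection{Diffusively Coupled Networks}
Every edge carries a copy of one controller $\Pi$, with input $\zeta_e$ and output $\mu_e$. As in the synthesis example of \cite{Sharf2019}, the designer may also apply one constant input $w$ to all agents. The loop is closed by
\begin{equation}\label{eq.loop}
\zeta=\E^Ty,\qquad u=w\mathbf 1-\E\mu .
\end{equation}
We allow $\Pi$ to be any causal system with an internal state. It may be time-varying or randomized, and its copies use independent randomness.

The steady-state relation $\gamma$ of $\Pi$ consists of the pairs $(\zeta,\mu)$ such that, from some initial state, the constant input $\zeta$ almost surely produces the constant output $\mu$. If $\Pi$ is MEIP, then $\gamma$ is maximally monotone \cite{Burger2014}. A \emph{steady-state of the network} is a constant solution of \eqref{eq.loop} with $y_i=k(u_i)$ and $(\zeta_e,\mu_e)\in\gamma$ for all $i$ and $e$. Every steady-state is a closed-loop trajectory for a suitable initial state.

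\section{Cluster Synthesis Without Graph Design}\label{sec.Main}
We first define the problem and identify its obstructions. We then show how nonlinear agents reveal neighboring controllers to each other, and use this to obtain exact cluster sizes.

\subsection{The Problem and Its Obstructions}
A \emph{target} consists of $p\ge2$ values $v_1<\dots<v_p$ in $k(\R)$ and positive integers $r_1,\dots,r_p$. We write
\[
N=\sum_a r_a,\qquad F_a=k^{-1}(v_a),\qquad w_0=\frac1N\sum_a r_aF_a.
\]
Given $\Delta\ge2$, a graph is \emph{admissible} if it is connected, its degrees are at most $\Delta$, and $n\ge3$ is a multiple of $N$. A vector $y$ is \emph{$\eps$-correct} if $\V$ can be partitioned into sets $\V_a$ of sizes $r_an/N$ such that $|y_i-v_a|\le\eps$ on $\V_a$. The partition itself is not prescribed.

\begin{defn}
A pair $(\Pi,w)$ is an \emph{$(\eps,\Delta)$-solution} for the target if, for every admissible graph, all agents satisfying Assumption \ref{assump.1}, and every initial state, the closed-loop signals almost surely converge to a steady-state with an $\eps$-correct output. The target is \emph{solvable} if it has an $(\eps,\Delta)$-solution for all $\eps>0$ and $\Delta\ge2$.
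\end{defn}

For a solution, every admissible graph has a steady-state, and all of its steady-states are $\eps$-correct. These two requirements conflict when the agents obey superposition. The proof uses a Cartesian product, a familiar tool for linear networks \cite{Chapman2014}.

\begin{prop}\label{prop.Affine}
Let $D=F_p-F_1$, and suppose that $k$ is affine on an open interval $I\supset[F_1-D,F_p+D]$. Then for $\Delta\ge4$ and all sufficiently small $\eps$, there is no $(\eps,\Delta)$-solution.
\end{prop}
\begin{proof}
Choose $0<\theta<D/6$ such that $I$ contains $[F_1-D-3\theta,F_p+D+3\theta]$. Let $\eps$ be so small that $|k(u)-v_a|\le\eps$ implies $|u-F_a|\le\theta$ for each $a$.

Suppose that a solution exists, and take a steady-state $(u,y,\zeta,\mu)$ on a path with $2N$ nodes. The inputs $u_i$, and hence their average $w$, lie in $[F_1-\theta,F_p+\theta]$.

The Cartesian product of this path with itself is admissible. Give each horizontal and vertical copy of an edge $e$ the orientation of $e$ and the controller output $\mu_e$. Node $(i,j)$ then receives the input $u_i+u_j-w\in I$, so its steady-state output is $y_i+y_j-k(w)$. Every copy of $e$ therefore measures $\zeta_e$, and we have a steady-state of the product.

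The largest and smallest inputs of this steady-state differ by at least $2(D-2\theta)>D+2\theta$. Its output is thus not $\eps$-correct, a contradiction.
\end{proof}

The next proposition applies to every $k$. Part ii) is the usual symmetry argument for anonymous networks \cite{Angluin1980}.

\begin{prop}\label{prop.Limits}
Let $(\Pi,w)$ be an $(\eps,\Delta)$-solution with $0\le\eps<(v_p-v_1)/2$. Then:
\begin{enumerate}
\item[i)] $\Pi$ is not MEIP;
\item[ii)] $\Pi$ is not deterministic;
\item[iii)] if $\Delta\ge p+1$, then $\eps>0$;
\item[iv)] if $(\Pi,w)$ is a solution for all $\Delta$, then $\gamma$ is infinite.
\end{enumerate}
\end{prop}
\begin{proof}
On a directed cycle with $2N$ nodes, equal controller outputs cancel in \eqref{eq.loop}. Consensus is not $\eps$-correct, so $\gamma$ contains no pair $(0,\mu)$. However, a steady-state on this cycle satisfies $\sum_e\zeta_e=0$. The domain of $\gamma$ is therefore not an interval, so $\gamma$ is not maximally monotone. This proves i). On the same cycle, identical agents and deterministic controllers with identical initial states remain in consensus, which proves ii).

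For iii), attach a path to a clique on $p+1$ nodes to obtain an admissible graph. If $\eps=0$, two nodes of the clique have equal steady-state outputs, which gives a pair $(0,\mu)\in\gamma$. For iv), the outputs on large complete graphs lie in a fixed bounded interval. Hence $\gamma$ contains pairs with arbitrarily small nonzero $\zeta$.
\end{proof}

\subsection{Reading Neighboring Controllers Through the Agents}\label{subsec.Read}
Our controller has a finite set $Q$ of \emph{modes}, and outputs a constant $m_q$ in mode $q$. A mode consists of a \emph{color} in $\{1,\dots,C\}$, where $C=64\Delta^4$, a binary \emph{flag}, and a \emph{payload} from a finite set specified later.

Let $[q]$ be the unit vector of $\R^Q$ at $q$. If each edge $e$ is in mode $q_e$, the \emph{signature} of node $i$ is
\[
\ell_i=\sum_e\E_{ie}[q_e]\in\Lambda:=\{\ell\in\mathbb Z^Q:\|\ell\|_1\le\Delta\}.
\]
A node with signature $\ell$ receives the input $u_\ell=w-\ell^Tm$. The \emph{true pair} of an edge lists the signatures of its head and its tail. The \emph{reading} of a pair $(\ell,\ell')$ is $k(u_\ell)-k(u_{\ell'})$, and the reading of an edge is that of its true pair.

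\begin{defn}
A pair $(\ell,\ell')\in\Lambda^2$ is \emph{$q$-regular} if
\[
\ell=[q]+\alpha,\qquad \ell'=-[q]+\beta,
\]
where $\alpha,\beta\in\{0,\pm1\}^Q$ are not both zero, the sets $\{q\}$, $\supp\alpha$ and $\supp\beta$ are pairwise disjoint, and the modes in their union have distinct colors.
\end{defn}

On an admissible graph, if the edges of $\NN(e)$ have distinct colors, then the true pair of $e$ is $q_e$-regular. It then lists the modes and directions of all edges at both ends of $e$. The following proposition shows that the reading nearly determines this list. Its proof uses difference operators in the manner of the theory of ridge functions \cite{Pinkus2015}.

\begin{prop}\label{prop.Decode}
Suppose that $k$ is affine on no interval. Then the points $(w,m)$ with the following property are dense in $\R\times\R^Q$. Whenever $(\ell,\ell')$ is $q$-regular and a different pair $(\lambda,\lambda')\in\Lambda^2$ has the same reading,
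\begin{enumerate}
\item[a)] $\supp\lambda=\supp\lambda'=\supp\ell\cup\supp\ell'$, and
\item[b)] the $q$-th entries of $\lambda$ and $\lambda'$ are both at least $3$, or both at most $-3$.
\end{enumerate}
In particular, distinct $q$-regular pairs have distinct readings.
\end{prop}
\begin{proof}
Fix two different pairs, the first being $q$-regular. Suppose first that $\ell,\ell',\lambda,\lambda'$ are not four distinct collinear points. We show that the continuous function
\[
\Phi(w,m)=k(u_\ell)-k(u_{\ell'})-k(u_\lambda)+k(u_{\lambda'})
\]
vanishes on no open set.

Collect the terms with equal signatures. Since $\ell\ne\ell'$ and the pairs differ, some terms survive. We can choose a surviving signature $\xi$ so that the others lie in the union of two affine subspaces avoiding $\xi$. If at most three signatures survive, single points suffice. If four survive, take three non-collinear ones, call one of them $\xi$, and use the line through the other two together with the fourth point.

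Every affine function on $\R^Q$ has the form $\ell\mapsto u_\ell(h)$ for some $h\in\R\times\R^Q$. Hence there are $h_1,h_2$ with $u_\xi(h_1)=u_\xi(h_2)=1$, such that the input of each other surviving signature vanishes at $h_1$ or at $h_2$. The mixed second difference of $\Phi$ with increments $th_1$ and $th_2$ removes all terms except that of $\xi$. If $\Phi$ vanished on an open set, we would obtain
\[
k(x+2t)-2k(x+t)+k(x)=0
\]
for all $x$ in an interval and all small $t$. By continuity, $k$ would be affine on an interval, contrary to our hypothesis.

Choose $(w,m)$ outside the zero sets of these finitely many functions, and outside the hyperplanes $u_\ell=u_{\ell'}$ for distinct $\ell,\ell'\in\Lambda$. Such points are dense. Equal readings now force four distinct collinear points, so
\[
\lambda=(1-t)\ell+t\ell',\qquad \lambda'=(1-t')\ell+t'\ell',
\]
with $t,t'\notin\{0,1\}$. Both $t$ and $t'$ are integers, because $\ell'-\ell$ has an entry $\pm1$. We have $\lambda=(1-2t)[q]+(1-t)\alpha+t\beta$, and similarly for $\lambda'$, which proves a).

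If $t$ and $t'$ lay on opposite sides of $[0,1]$, then $u_\ell$ and $u_{\ell'}$ would lie strictly between $u_\lambda$ and $u_{\lambda'}$. As $k$ is strictly increasing, the two readings would differ in absolute value. Thus $t,t'\le-1$ or $t,t'\ge2$, which proves b).
\end{proof}

Fix $(w,m)$ as in Proposition \ref{prop.Decode}. At the end of each round, an edge in mode $q$ applies the following \emph{coloring rule}, in which all colors are drawn uniformly.
\begin{itemize}
\item If no $q$-regular pair has the edge's reading, the edge raises an \emph{alarm}: it redraws its color and sets its flag.
\item Otherwise, it \emph{decodes} the unique such pair and clears its flag. It redraws its color if the decoded pair contains a flagged mode.
\end{itemize}
A \emph{conflict} is a pair of distinct edges of the same color that lie in a common set $\NN(e)$.

\begin{prop}\label{prop.Color}
Suppose that the edges of an admissible graph obtain their exact readings and apply the coloring rule. From any initial modes, a round without conflicts or flags occurs after $O(n)$ expected rounds. From then on, the colors are constant and every edge decodes its true pair.
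\end{prop}
\begin{proof}
If $\NN(e)$ contains no conflict, then $e$ decodes its true pair. This gives the last assertion, and shows that an alarm at $e$ requires a conflict in $\NN(e)$.

Conversely, we claim that a round without alarms has no conflict. Fix $q$, and let $A$ be the set of nodes with $(\ell_i)_q\ge3$. The true pair of an edge in mode $q$ is either $q$-regular or satisfies b). Hence no such edge has exactly one end in $A$. It follows that $\sum_{i\in A}(\ell_i)_q=0$, so $A$ is empty. The same holds for entries at most $-3$, and therefore all true pairs are regular.

In particular, $(\ell_i)_{q_e}=\E_{ie}$ whenever $e$ meets $i$. Edges of the same mode at $i$ thus have the same sign, and these signs sum to $\pm1$, so there is only one such edge. The signatures therefore list all incident edges, and regularity excludes conflicts. This proves the claim.

Property a) has two further consequences. First, a pair decoded by $e$ contains only modes that occur in $\NN(e)$. Second,
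\begin{enumerate}
\item[$(*)$] if $e$ is flagged and no adjacent edge shares its color, then every edge of $\NN(e)$ redraws its color.
\end{enumerate}
Indeed, the mode of $e$ then appears in the true pair of each such edge, and hence in any pair that this edge decodes.

Let $M$ be the expected number of alarms in the first $t$ rounds. An alarm causes at most $2\Delta$ redraws, and the initial flags cause at most $|\EE|$. We regard a conflict as ending when one of its edges redraws. An edge can conflict with fewer than $2\Delta^2$ others. Hence there are initially at most $\Delta^2|\EE|$ conflicts, and each redraw creates at most $2\Delta^2/C$ new ones in expectation.

Call an alarm at $e$ \emph{effective} if no adjacent edge shares the color of $e$ in the next round. This has conditional probability at least $1/2$. Charge each effective alarm to a current conflict in $\NN(e)$. By $(*)$, that conflict ends by the end of the next round. A conflict is therefore charged in at most two rounds, by at most $2\Delta$ edges in each. Consequently,
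\[
\frac M2\le4\Delta\Big(\Delta^2|\EE|+\frac{2\Delta^2}{C}\big(|\EE|+2\Delta M\big)\Big).
\]
The coefficient of $M$ on the right is $1/4$, so $M=O(n)$ uniformly in $t$. Finally, the second of two consecutive rounds without alarms has neither flags nor conflicts.
\end{proof}

\subsection{Exact Cluster Sizes with Bounded Memory}\label{subsec.Count}
We now give a local procedure that chooses the clusters. It divides the graph into blocks of bounded size. Each block has nearly the desired proportions, and the rounding errors of the blocks cancel exactly.

Fix $0<\eta\le1/(N+1)$, put $c=\eta^2/(2\Delta N^2)$, and choose an integer $L\ge1$ with
\begin{equation}\label{eq.L}
4(\Delta+1)e^{-cL/2}\le c/2 .
\end{equation}
Consider an admissible graph in which adjacent edges have distinct colors. A \emph{configuration} consists of a set of nodes, called \emph{roots}, and numbers $\psi_e,\sigma_e\in\{0,\dots,N-1\}$ for each edge. The \emph{residue} of node $i$ is
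\[
d_i=1+(\E\psi)_i \pmod N.
\]
Set $\chi_e=\psi_e-N$ if $\sigma_e<\psi_e$, and $\chi_e=\psi_e$ otherwise. If $\sigma_e$ is uniformly distributed, then $\chi_e$ has mean zero.

A node is \emph{covered} if some root is within distance $2L$ of it. Each covered node that is not a root points along its lowest-colored edge leading closer to the set of roots. The pointers form disjoint trees, one for each root, and we call their node sets \emph{blocks}. A block $B$ is \emph{bad} if
\[
|b(B)|>\eta|B|,\qquad\text{where } b(B)=\sum_{i\in B}(\E\chi)_i.
\]
A node is \emph{defective} if it has a nonzero residue, is uncovered, or lies in a bad block.

\begin{prop}\label{prop.Count}
A configuration without defective nodes determines labels $a(i)\in\{1,\dots,p\}$ and a vector $\mu^\circ\in\R^{\EE}$ such that exactly $r_an/N$ nodes have label $a$, and
\[
|w_0-(\E\mu^\circ)_i-F_{a(i)}|\le\eta|F_p-w_0|\quad\text{for all }i.
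\]
The vector $\mu^\circ$ vanishes outside the trees of the blocks. On the tree of $B$, it depends only on $b(B)$ and on that rooted, colored, oriented tree.
\end{prop}
\begin{proof}
The residues vanish and $\chi\equiv\psi$ modulo $N$. Hence $n_B=(|B|+b(B))/N$ is a nonnegative integer. Order the nodes of $B$ lexicographically by the colors along their tree paths from the root. In this order, give label $a$ to $r_an_B$ nodes for each $a<p$, and give label $p$ to the remaining $r_pn_B-b(B)$ nodes. The last number is at least $(1-\eta)|B|/N-\eta|B|\ge0$.

The blocks partition $\V$, so $\sum_Bb(B)=0$ and $\sum_Bn_B=n/N$. The label counts are therefore exact.

The average of $F_{a(i)}$ over $B$ is
\[
\bar F_B=w_0+(w_0-F_p)\,b(B)/|B|.
\]
Let $\mu^\circ$ be the unique flow supported on the trees with $-(\E\mu^\circ)_i=F_{a(i)}-\bar F_B$ for $i\in B$. The estimate follows from $|b(B)|\le\eta|B|$.
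\end{proof}

In one \emph{step} of the procedure, every node tosses a fair coin, and the following rules are applied simultaneously.
\begin{enumerate}
\item[R1)] A node $i$ with $d_i\ne0$ selects at most one incident edge, each with probability $1/(2\Delta)$. If it selects $e$, it subtracts $\E_{ie}d_i$ from $\psi_e$ modulo $N$. Changes made by the two ends of an edge are added.
\item[R2)] An uncovered node that tosses heads becomes a root. A root that tosses tails ceases to be a root if some root within distance $2L$ tosses heads and has a bad block.
\item[R3)] Every edge meeting a bad block redraws $\sigma_e$ uniformly.
\end{enumerate}
These rules adapt coalescing random walks \cite{Israeli1990,Coppersmith1993}, randomized selection of independent sets \cite{Luby1986}, and Moser--Tardos resampling \cite{Moser2010}, respectively. They leave a configuration without defective nodes unchanged.

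\begin{prop}\label{prop.Time}
From any configuration, the procedure removes all defective nodes in $O(n^2\log n)$ expected steps.
\end{prop}
\begin{proof}
\emph{Residues.} Rule R1 moves the residue of a node across the selected edge. Start a walker at each node, carrying that node's residue, and let walkers at the same node move together. We may also move groups whose total residue is zero, as this changes no residue. We obtain coalescing random walks with transition matrix $P=\mathrm{Id}-\E\E^T/(2\Delta)$. The total residue is $n\equiv0$, so all residues vanish once the walkers have coalesced.

The eigenvalues of $P$ lie in $[0,1]$. Hence the pseudoinverse $Z=(\mathrm{Id}-P^2)^+$ satisfies $0\preceq Z\preceq2\Delta(\E\E^T)^+$. By convexity, the $i$-th diagonal entry of $(\E\E^T)^+$ is at most the average effective resistance from $i$, which is at most $n$. Thus $|Z_{ij}|\le2\Delta n$ for all $i,j$. Moreover,
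\[
PZP=Z-\mathrm{Id}+\mathbf 1\mathbf 1^T/n.
\]
The entry of $Z$ at the positions of two walkers therefore increases by $1/n$ per step in expectation, until they meet. By optional stopping, their expected meeting time is at most $4\Delta n^2$, from any positions. They remain apart for $8\Delta n^2j$ steps with probability at most $2^{-j}$. A union bound over pairs shows that the residues vanish in $O(n^2\log n)$ expected steps. From then on, $\psi$ is constant.

\emph{Roots.} Call a root \emph{isolated} if no other root is within distance $2L$ of it. By R2, an isolated root remains an isolated root. Its block contains the ball of radius $L$ around it.

Call a step \emph{structural} if there is an uncovered node $i$, or a non-isolated root $i$ with a bad block. With probability bounded below in terms of $\Delta$ and $L$, the node $i$ tosses heads and all other nodes within distance $2L$ toss tails. Then $i$ becomes a new isolated root. This can happen at most $n$ times, so there are $O(n)$ structural steps in expectation.

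In a non-structural step the roots do not change. Every bad block then has an isolated root, and it differs from $\V$ because $b(\V)=0$. By connectivity, it has more than $L$ nodes.

\emph{Bad blocks.} Suppose that the residues have vanished. Starting from any configuration, we bound the probability that the next $t$ steps are all non-structural and all have bad blocks. On this event the blocks are fixed. Let $\mathcal B_j$ be the set of bad blocks at the $j$-th step. By R3, each block of $\mathcal B_{j+1}$ equals or is adjacent to a block of $\mathcal B_j$. We say that a set of blocks \emph{follows} $\mathcal B$ if it is nonempty, and each of its blocks has more than $L$ nodes and equals or is adjacent to a block of $\mathcal B$.

Generate the successive values of each $\sigma_e$ from a list of independent uniform entries. For the moment, let the initial entries be uniform as well. Fix a sequence $\mathcal B_1,\dots,\mathcal B_t$, and put
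\[
W(\mathcal B)=\sum_{B\in\mathcal B}|B|,\qquad W=\sum_jW(\mathcal B_j).
\]
The sequence determines which entry each edge uses at each step. If it occurs, then for some choice of signs, the signed sum of the numbers $b(B)$, taken over all steps $j$ and all $B\in\mathcal B_j$, exceeds $\eta W$.

Every edge meeting $\mathcal B_j$ moves to a new entry after step $j$. For fixed signs, the sum therefore consists of at most $\Delta W$ independent terms of mean zero, each ranging in an interval of length at most $2N$. Hoeffding's inequality \cite{Hoeffding1963} states that a sum of independent mean-zero variables with ranges of lengths $l_j$ exceeds $x>0$ with probability at most $\exp(-2x^2/\sum_j l_j^2)$. Here this bound is at most $e^{-cW}$. Summing over signs, and then conditioning on the actual initial entries, bounds the probability of the sequence by
\begin{equation}\label{eq.weight}
N^{|\EE|}\prod_{j=1}^t\prod_{B\in\mathcal B_j}2e^{-c|B|}.
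\end{equation}

Let $Y_t(\mathcal B_0)$ be the sum of the double product in \eqref{eq.weight} over all sequences in which each $\mathcal B_j$ follows $\mathcal B_{j-1}$. We claim that $Y_t(\mathcal B)\le2^{-t}e^{cW(\mathcal B)/2}$. This holds for $t=0$. At most $(\Delta+1)W(\mathcal B)$ blocks equal or are adjacent to a block of $\mathcal B$. Summing over the sets $\mathcal B'$ that follow $\mathcal B$, induction and \eqref{eq.L} give
\begin{align*}
Y_{t+1}(\mathcal B)&\le2^{-t}\sum_{\mathcal B'}\prod_{B\in\mathcal B'}2e^{-c|B|/2}\\
&\le2^{-t-1}\big(1+4e^{-cL/2}\big)^{(\Delta+1)W(\mathcal B)}\\
&\le2^{-t-1}e^{cW(\mathcal B)/2}.
\end{align*}
Taking $\mathcal B_0$ to be the set of all blocks, the probability in question is at most $N^{|\EE|}e^{cn/2}2^{-t}$. Thus, from any configuration with zero residues, the procedure finishes or reaches a structural step in $O(n)$ expected steps. There are $O(n)$ structural steps in expectation, so $O(n^2)$ expected steps suffice after the residues vanish.
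\end{proof}

\subsection{The Controller and the Characterization}
We implement the procedure by repeatedly recomputing local views, a standard device in anonymous and self-stabilizing networks \cite{Yamashita1996,Awerbuch1991}.

Collect the random choices of a node in one step into a \emph{ticket}, drawn from a fixed finite set. It contains the node's coin toss, its choice in R1, and new values of $\sigma_e$ for the edges of which it is the head. Call a node \emph{active} if it is within distance $2L$ of a defective node. The outcome of a step depends only on the tickets of active nodes.

The depth-$0$ \emph{view} of a node $i$ consists of its root bit and its ticket. Its depth-$(j+1)$ view consists of its depth-$0$ view and, for each edge $e$ at $i$, the color of $e$, the numbers $\E_{ie},\psi_e,\sigma_e$, and the depth-$j$ view of the other end of $e$.

Put $R=10L$. The depth-$R$ view of $i$ determines whether $i$ is active, and it determines the outcome of a step at $i$ and at its edges. In the absence of defective nodes, it also determines $\mu^\circ$ on these edges. Indeed, pointers are found by following walks of length at most $2L+1$. A block, together with $b(B)$, is found by following pointers to the root and then exploring them backwards, which visits each of its nodes once. No rule needs to test whether two walks end at the same node.

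We can now specify the controller. The payload of an edge holds $\psi_e$, $\sigma_e$ and, for each end, a root bit, a ticket, and views of depths $0,\dots,R$. The root bit and ticket of a node are, by definition, the ones held for it by its lowest-colored edge. This defines a finite set $Q$ that does not depend on the graph. Let $\mu^\circ(q)$ be the flow value determined by the color of $q$ and its stored depth-$R$ view of the head. If these data arise in no configuration without defective nodes, set $\mu^\circ(q)=0$.

Rounds are grouped into \emph{phases} of $2(R+2)$ rounds by a clock common to all edges. At the end of each round, an edge rounds the average of $\zeta_e$ to the nearest reading of a pair in $\Lambda^2$, and applies the coloring rule. If it decodes a pair, it also does the following.
\begin{enumerate}
\item[i)] In every round, it recomputes its stored views from the decoded modes, using the recursive definition.
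\item[ii)] In round $R+2$ of a phase, it renews the ticket of each end at which it has the lowest color. An active node gets a fresh random ticket, and any other node gets a fixed default ticket.
\item[iii)] In the last round of a phase, it applies R1--R3 to $\psi_e$, $\sigma_e$ and the root bits of those ends.
\end{enumerate}
Items ii) and iii) use the stored depth-$R$ views. Any field whose update is undefined is left unchanged. We call this the \emph{sampled controller}.

\begin{thm}\label{thm.Controller}
Suppose that $k$ is affine on no interval, and fix a target, $\eps>0$ and $\Delta\ge2$. The parameters of the sampled controller, the input $w$, and constants $\delta,K>0$ can be chosen, depending only on these data, so that the following holds.

Let $\G$ be admissible, and let each agent satisfy Assumption \ref{assump.1} with a steady-state map $k_i$ such that $\sup|k_i-k|\le\delta$. Suppose that one of the following holds:
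\begin{enumerate}
\item[i)] $t_{s+1}/t_s\to\infty$;
\item[ii)] the agent models come from a given finite list, their initial states lie in given bounded sets, and $t_s=sT$, where $T$ exceeds a threshold independent of $\G$.
\end{enumerate}
Then, from any initial modes, the modes stop changing after at most $s_0+Kn^2\log n$ expected rounds, and $y$ almost surely converges to an $\eps$-correct vector. In case i), $s_0$ is finite and depends on the schedule, the agents and their initial states. In case ii), $s_0=0$.
\end{thm}
\begin{proof}
Choose $\theta>0$ so that $|u-F_a|\le\theta$ implies $|k(u)-v_a|\le\eps/2$ for each $a$. Choose $\eta\le1/(N+1)$ with $\eta|F_p-w_0|\le\theta/3$. This fixes $L$, $Q$ and $\mu^\circ(q)$. Next, choose $(w,m)$ as in Proposition \ref{prop.Decode}, with
\begin{equation}\label{eq.close}
|w-w_0|\le\frac\theta3,\qquad |m_q-\mu^\circ(q)|\le\frac{\theta}{3\Delta}\quad(q\in Q).
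\end{equation}
Finally, choose $\delta\le\eps/2$ so that distinct readings differ by more than $8\delta$.

All inputs lie in the finite set $U=\{u_\ell:\ell\in\Lambda\}$. By Proposition \ref{prop.Settle}, from a deterministic round $s_0$ onward, the average of each $y_i$ is within $2\delta$ of $k(u_i)$. The average of each $\zeta_e$ is then within $4\delta$ of the edge's reading, so rounding recovers the reading exactly. By Proposition \ref{prop.Color}, after $O(n)$ further expected rounds, the colors are constant and all edges decode their true pairs.

Consider any subsequent phase. In each of its halves, the configuration and the tickets are constant. By induction on $j$, the stored depth-$j$ views are correct from round $j+2$ of that half. Thus the first half gives fresh tickets to exactly the active nodes, and the second half executes one step of the procedure. By Proposition \ref{prop.Time}, no defective node remains after $O(n^2\log n)$ expected phases. In the next phase, all nodes receive the default ticket and all views become correct. Every later update leaves every mode unchanged with probability one.

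In this final assignment of modes, $\mu^\circ(q_e)=\mu^\circ_e$ for every edge. Proposition \ref{prop.Count} and \eqref{eq.close} give $|u_i-F_{a(i)}|\le\theta$. The inputs are now constant, so $y_i\to k_i(u_i)$. This limit is within $\delta+\eps/2\le\eps$ of $v_{a(i)}$, and the label counts are exact.
\end{proof}

Combining the construction with the superposition obstruction gives the main result.

\begin{thm}\label{thm.Main}
Let the agents satisfy Assumption \ref{assump.1} with a strictly increasing steady-state map $k$. Then every target is solvable if and only if $k$ is affine on no interval. If $k$ is affine on $\R$, then no target is solvable. In particular, if $k$ is real-analytic, any given target is solvable if and only if $k$ is not affine.
\end{thm}
\begin{proof}
If $k$ is affine on no interval, apply Theorem \ref{thm.Controller} with $k_i=k$ and $t_s=s!$ for $s\ge1$. Each edge keeps its final mode when its input equals its final reading. The limit is therefore a steady-state, and we have an $(\eps,\Delta)$-solution.

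If $k$ is affine on an interval, choose a target whose inputs $F_a$ are close to the midpoint of that interval, and apply Proposition \ref{prop.Affine}. If $k$ is affine on $\R$, that proposition applies to every target. Lastly, an analytic function that is affine on an interval is affine on $\R$.
\end{proof}

Under a boundedness assumption, the common clock can be removed. Call a reading \emph{resting} for $q$ if the sampled controller, in mode $q$ and with that reading, stays in $q$ with probability one in every round of a phase. The \emph{reset controller} has the same modes and outputs, and each edge has a private Poisson clock of rate one. At each tick, the edge rounds the current value of $\zeta_e$ to the nearest reading. It keeps its mode if this reading is resting, and draws a uniformly random mode otherwise. This rule is time-invariant, and follows the principle of Ashby's homeostat \cite{Ashby1952}.

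\begin{thm}\label{thm.Reset}
Suppose that $k$ is affine on no interval, and choose the parameters as in Theorem \ref{thm.Controller}. Let the agents satisfy Assumption \ref{assump.1}. Suppose also that, from each initial state, the states reachable with inputs in a bounded set form a bounded set. Then, on every admissible graph and from every initial state, the reset controller almost surely drives the network to a steady-state with an $\eps$-correct output.
\end{thm}
\begin{proof}
Call an assignment of modes \emph{absorbing} if the exact reading of every edge is resting. The proof of Theorem \ref{thm.Controller} produces an absorbing assignment. It also shows that every absorbing assignment has an $\eps$-correct steady-state, since the sampled controller with exact readings never leaves it.

Call a change of one edge's mode \emph{legal} if the exact reading of that edge is not resting. From any non-absorbing assignment, some edge can legally move to a flagged mode whose color differs from those of its adjacent edges. By $(*)$, each adjacent edge can then do the same. Continuing through the connected graph flags all edges in $|\EE|$ legal changes. No reading is resting for a flagged mode, so $|\EE|$ further legal changes reach an absorbing assignment.

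The agent states remain in a compact set. By uniform attraction, there is $T$ such that all rounded readings are exact whenever no mode has changed for time $T$. Consider the event that the clocks and draws perform the above changes, each preceded by an interval of length between $T$ and $T+1$ without ticks, and that no clock ticks for a further time $T$. For an assignment that is already absorbing, only this last interval is required. This event takes bounded time, and its probability has a positive lower bound independent of the current state. After it occurs, no mode changes again. Hence it almost surely occurs eventually, and the outputs converge to the corresponding steady-state.
\end{proof}

\section{Case Studies}\label{sec.Cases}

\subsection{Five Linear Agents}
The synthesis example of \cite{Sharf2019} has five agents $\dot x=-x+u$, $y=x$, of which three should reach $0$ and two should reach $1$. It is solved there on an oriented complete bipartite graph. Since $k(u)=u$, Theorem \ref{thm.Main} shows that this target is not solvable on arbitrary graphs.

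For this target, the failure persists even if the graph is known up to orientation, and the signals are not required to converge. Reverse all edges and replace $x$ by $2w\mathbf 1-x$. This maps trajectories to trajectories and preserves $\zeta$ and $\mu$, whatever the controller is. Suppose that a controller eventually kept the outputs $\eps$-correct for both orientations and all initial states. Then $y$ and $2w\mathbf 1-y$ would eventually both be $\eps$-correct. The distance from the median of $y$ to its minimum would be at most $2\eps$ and at least $1-2\eps$, which is impossible for $\eps<1/4$.

\subsection{A Small Nonlinearity}
Now let $0<\nu<1$, and consider the agents
\[
\tau_i\dot x_i=-x_i+u_i,\qquad y_i=x_i+\nu\sin x_i,
\]
with unknown time constants $\tau_i>0$. Their steady-state map $k(u)=u+\nu\sin u$ is strictly increasing and affine on no interval. The storage function
\[
S(x)=\tau_i\int_{\bar u}^x\big(k(s)-k(\bar u)\big)\,ds
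\]
satisfies \eqref{eq.passive} with $\rho=1/(1+\nu)$, and bounded inputs yield bounded states. Thus Theorems \ref{thm.Controller} and \ref{thm.Reset} apply, however small $\nu$ is.

For any $\eps>0$ and $\Delta$, a single controller therefore brings exactly three fifths of the agents within $\eps$ of $0$, and the rest within $\eps$ of $1$. It does so on every connected graph of degree at most $\Delta$ whose size is a multiple of five, with any orientation. If links are rewired or modes are corrupted at a sampling instant, and the new graph is admissible, the same proportions are restored. This is because the proofs start from arbitrary modes.

\section{Conclusion}
We characterized the stable passive agents with a strictly increasing steady-state map for which practical cluster synthesis needs no graph design. On connected bounded-degree graphs of compatible size, all targets are solvable exactly when this map is affine on no interval. Affine agents fail because steady-states add on Cartesian products, and no edge can detect the resulting error. Nowhere-affine agents allow each controller to recover its neighbors' modes from one relative output, and this suffices for exact cluster sizes with memory independent of the network size. It remains open to reduce the number of modes to a practical level, and to decide which individual targets are solvable when the steady-state map is affine only on part of its domain.

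\end{document}
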